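# The Size and Shape of the Fan in Large Optimal Mixing Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mentus and Roper modeled the transport networks of fungi and slime molds as optimizing a tradeoff between viscous dissipation and an entropy of mixing, under a material constraint with exponent $\gamma$. Their computations produced a loopy fan at the source that drains into a path. They asked why the fan sits there and how large it is. We answer both questions for one source and one sink on a large grid, when the length $L$ of the best path is well separated from the shortest and longest possible lengths. The results hold for every fixed $\gamma\in(0,1)$ except a critical value $\gamma_*\approx0.2095$. For $\gamma>\gamma_*$, a range that contains the costs of simple tubes, every global optimum has a fan of length $(1+o(1))L^{s}$ at its source, where $s=1-(2^{(1-\gamma)/(1+\gamma)}-1)/\log 2$. Outside an exceptional set of length $O(\sqrt{L^s\log L})$, and away from explicit transition points, the fan consists of nearly equal strands whose number falls in steps of one. The number of loops carrying appreciable flow is of order $\sqrt{L^s/\log L}$. For $\gamma<\gamma_*$ the fan is instead a single strand with weak bypasses, on the length scale $L^{\gamma/(1+\gamma)}$.

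## 1. Introduction

The idea that biological transport networks solve an optimization problem goes back to Murray [1]. When the target is dissipation alone and the cost of material is concave, optimal networks have no loops [2, 3], even for non-Newtonian fluids [4]. Loops appear when the network must tolerate damage or fluctuating loads [5, 6, 7], or must serve all pairs of nodes [8]. The architecture of these loopy optima is known mostly from computation.

Fungi and slime molds also use their flows to disperse nuclei and chemical signals [9, 10]. Mentus and Roper [11] measured this function by an entropy, and optimized it against dissipation with the material $\sum\kappa_e^\gamma$ held fixed. They showed that a path through every node maximizes the entropy, and that on a fixed grid the optima approach paths as $\gamma\to0$, away from crossover values of the dissipation penalty. For larger $\gamma$, their computations on a $5\times5$ grid gave a loopy region, or *fan*, followed by a path, much as in a migrating slime mold. They left open why the fan forms only at the source, and how its size depends on the length of the network. We know of no earlier theorem describing these loopy optima.

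We determine the fan in large networks. Put
$$b=\frac{\gamma}{1+\gamma},\qquad \alpha=1-2b,\qquad \theta_w=\frac{w^\alpha-(w-1)^\alpha}{\log w-\log(w-1)},\qquad s_w=1-\theta_w\quad(w\ge2).$$
The numbers $\theta_w$ increase to infinity. The difference $s_2-b$ increases with $\gamma$ and vanishes at a single point $\gamma_*\approx0.2095$. Let $L$ be the length of the best path on an $n\times n$ grid. For fixed $\gamma\in(0,1)$ and $L\to\infty$ with $3n\le L\le n^2/2$, we prove the following about every global optimum.

1. If $\gamma>\gamma_*$, the network has $w$ nearly equal strands at distances between $L^{s_{w+1}}$ and $L^{s_w}$ from the source, and one dominant strand beyond $L^{s_2}$. This holds away from the transition points and outside a set of length $O(\sqrt{L^{s_2}\log L})$. It therefore identifies every step with $s_w>s_2/2$.
2. In the same range, the number of loops carrying more than a small fixed flow is of order $\sqrt{L^{s_2}/\log L}$.
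3. If $\gamma<\gamma_*$, the fan is a single strand with weak bypasses, on the length scale $L^b$.

The position of the fan has a simple explanation. Doubling one unit of path at distance $\tau$ from the source raises the entropy at each later distance $\tau'$ by about $(\log2)/\tau'$. The total benefit is $\log2\cdot\log(L/\tau)$, whereas the price is $(2^\alpha-1)\log L$ at any position. The two balance at $\tau=L^{s_2}$.

The difficulty is to exclude all other architectures. Routes of different lengths can meet at a node, and the conductances prescribed by Murray's law are then generally incompatible with Kirchhoff's laws. Such networks do in fact win below $\gamma_*$.

Section 2 sets up the model. Section 3 bounds dissipation and mixing for arbitrary networks in terms of their cross-sections, and Section 4 constructs networks that nearly attain the bounds. The main results are Theorems 5.1 and 6.1.

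## 2. Mathematical model

### 2.1. Flows and mixing entropy

The ambient network is the triangular grid with nodes $\{1,\dots,n\}^2$, all horizontal and vertical unit edges, and the diagonals $(i+1,j)\sim(i,j+1)$. A unit flow enters at $(1,1)$ and leaves at $(n,n)$. A *network* is a choice of conductances $\kappa_e\ge0$ connecting these two nodes. Its flow $q_e$ is $\kappa_e$ times the pressure drop along $e$. Its dissipation $D=\sum q_e^2/\kappa_e$ equals the total pressure drop.

We orient edges along the flow. Nodes and edges without flow are omitted from all sums except the material cost. Let $f_v$ be the total flow through $v$.

The *random route* $\omega$ starts at the source and leaves each node $u$ along $e$ with probability $q_e/f_u$. It visits $v$ with probability $f_v$ and uses $e$ with probability $q_e$. Write $\mathbb E_v$ for expectation given that it visits $v$. Given this event, let $r_{uv}$ be the probability that it visits $u$ no later than $v$; in particular $r_{vv}=1$. The **mixing entropy** is
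$$H=-\sum_v f_v\sum_u\mathcal P_v(u)\log\mathcal P_v(u),\qquad \mathcal P_v(u)=\frac{r_{uv}}{t_v},\qquad t_v=\sum_u r_{uv}.$$
This is the receiver entropy of [11], where $f_vr_{uv}$ is written $\tilde q_{uv}$.

### 2.2. The optimization problem

Given $c_0,C_0>0$ and $0<\gamma<1$, an **optimal network** minimizes
$$\Theta=-H+c_0D\qquad\text{subject to}\qquad\sum\kappa_e^\gamma=C_0 .$$
The minimum $\Theta_{\min}$ exists by compactness. Let $\Theta_{\rm path}$ be the minimum over paths.

Put $a=1/\gamma$ and define the **effective length**
$$M=D^b\Big(\sum\kappa_e^\gamma\Big)^{1-b}\le bD+(1-b)\sum\kappa_e^\gamma. \tag{2.1}$$
We parametrize the penalty by a large number $L$, through $c_0C_0^{-a}=bL^{-a}\log L$. Then
$$\Theta=-H+\Pi(M),\qquad \Pi(M)=bL\log L\,(M/L)^{a+1},\qquad \Pi'(M)=(M/L)^a\log L .$$
Rescaling the conductances changes neither $H$ nor $M$, so the constraint can now be dropped.

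Our standing assumption is
$$\gamma\ne\gamma_*\text{ is fixed},\qquad L\to\infty,\qquad 3n\le L\le n^2/2. \tag{2.2}$$
Positive constants $c,C$ depend only on $\gamma$ and on any subscripts shown.

A path with $m$ edges has $H=\log(m+1)!$ and $M\ge m$, with equality for uniform conductances. Accordingly, put $\Lambda(M)=\log\Gamma(M+2)-\Pi(M)$.

**Lemma 2.1.** *For all $M\ge0$,*
$$\Lambda(M)\le\Lambda(L)+C-c\,(M-L)^2\,\frac{\log L}{L}.$$
*For $|M-L|\le L/2$ we also have $\Lambda(M)\ge\Lambda(L)-C-C(M-L)^2\log L/L$. In particular, $\Theta_{\rm path}=-\Lambda(L)+O(1)$.*

*Proof.* The derivative of $\log\Gamma(M+2)$ lies between $\log(M+1)$ and $\log(M+2)$. With $z=M/L$, this gives $\Lambda'\ge(z-z^a)\log L$ for $z\le1$, and $\Lambda'\le(z-z^a)\log L+2/L$ for $z\ge1$. Since $a>1$, integration gives the upper bound. Taylor's theorem gives the lower bound. Finally, the grid contains a source–sink path with $L+O(1)$ edges. ∎

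### 2.3. Depth, cross-sections and loops

For $0<y<D$, the **cross-section** at $y$ consists of the edges along which the pressure drop from the source passes through $y$. Apart from finitely many $y$, their flows sum to $1$. Let $\phi(y)$ be their total conductance, and define the **depth**
$$\tau=1+\int_0^y\phi(y')\,dy' .$$
Thus $\tau-1$ is the mean number of edges that the route has crossed when the pressure has fallen by $y$, with the current edge counted fractionally. Depth runs from $1$ to $F=\sum_vf_v$, the mean number of nodes on the route.

We index cross-sections by depth. Each carries two probability vectors: the flows $q_e$ and the conductance shares $\pi_e=\kappa_e/\phi$. Integrating over the depths spanned by an edge gives
$$\int_e\pi_e\,d\tau=q_e. \tag{2.3}$$
Integrals without limits are over $\tau\in[1,F]$.

List the nodes in order of their depths $\tau_v$, and let $F_v$ be the sum of the $f_u$ up to and including $v$. Since each cross-section carries unit flow, $|F_v-\tau_v|\le1$.

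At each node other than the source, choose an incoming edge of largest flow and call it the *main edge*. The main edges form a spanning tree of the flow-carrying network. Each remaining edge, called a *side edge*, closes one independent loop. Its flow is the **strength** of that loop.

## 3. Bounds on dissipation and mixing

The inequalities of this section hold on any finite ambient graph.

### 3.1. Dissipation can be bounded one cross-section at a time

Define the cost and the logarithmic width of a cross-section by
$$J=\Big(\sum_e\frac{\pi_e^{1+\gamma}}{q_e}\Big)^{1-b},\qquad h=\sum_e\pi_e\log\frac1{q_e}.$$
For $w$ identical strands, $J=w^\alpha$ and $h=\log w$. In general, Jensen's and Hölder's inequalities give
$$1\le e^{\alpha h}\le\sum_e\pi_eq_e^{-\alpha}\le J. \tag{3.1}$$
The material $\kappa_e^\gamma$ is the integral of $\kappa_e^{1+\gamma}/q_e$ over the pressure interval of $e$. Hölder's inequality in $y$ therefore gives
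$$M\ge\int_0^D\Big(\sum_e\kappa_e^{1+\gamma}/q_e\Big)^{1-b}dy=\int J\,d\tau . \tag{3.2}$$

We compare $J$ with a convex function $U(h)$, defined as follows.

- If $\gamma>\gamma_*$, fix $\bar w$ with $\theta_{\bar w}>2$. Let $U$ interpolate the points $(\log w,w^\alpha)$, $1\le w\le\bar w$, linearly, and continue with slope $\theta_{\bar w}$. Put $\rho=1$.
- If $\gamma<\gamma_*$, let $U(x)=1+(1-b)x$. Put $\bar w=1$ and $\rho=2$.

Call $X=J-U(h)$ the **excess** of the cross-section. The next lemma, proved in Appendix A, says that only a bundle of nearly identical strands can have small excess.

**Lemma 3.1.** *Let $q,\pi$ be positive probability vectors, with $q_1\ge q_2\ge\cdots$. Then $X\ge0$. For a sufficiently small constant $X_0>0$, if $X\ge X_0$ then $J\le CX$. If $X<X_0$, there is an integer $k\le\bar w$ such that*
$$q_i,\ \pi_i=\frac1k+O(\sqrt X)\quad(i\le k),\qquad \sum_{i>k}\Big(\frac{\pi_i^{1+\gamma}}{q_i}+q_i^{\rho}\Big)=O(X).$$

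Set $k=1$ when $X\ge X_0$. Put $q_0=1/(2\bar w)$, $\beta=1-(1+\rho)b>0$, and $\Xi(x)=x^2/\sqrt{1+x}$. The function $\Xi$ is convex and increasing, and $\Xi(2x)\le4\Xi(x)$.

**Corollary 3.2.** *Every cross-section satisfies*
$$\sum_{q_i<q_0}\pi_iq_i^{-\beta}\le CX,\qquad |h-\log k|\le C\sqrt X. \tag{3.3}$$
*For $K\ge\log(1/q_0)$ it also satisfies*
$$\sum_iq_i\,\Xi\Big(\Big|\frac{\pi_i}{q_i}-1\Big|+\Big|\min\Big(K,\log\frac1{q_i}\Big)-\log k\Big|\Big)\le\begin{cases}C_KX,&\gamma>\gamma_*,\\ C_K(X+h),&\gamma<\gamma_*.\end{cases} \tag{3.4}$$

*Proof.* Suppose $X<X_0$. We have
$$\pi_iq_i^{-\beta}=(\pi_i^{1+\gamma}/q_i)^{1-b}(q_i^\rho)^b\le\pi_i^{1+\gamma}/q_i+q_i^\rho,$$
and (3.3) follows. In (3.4), the terms with $i\le k$ are $O(X)$. Each other term is at most $C_K(\pi_i^{1+\gamma}/q_i+q_i)$. When $\gamma<\gamma_*$, use $\sum_{i>1}q_i\le\log(1/q_1)\le h$.

Suppose $X\ge X_0$. Then (3.3) follows from (3.1) and $J\le CX$. For (3.4), Cauchy–Schwarz gives $\sum\pi_i^{3/2}q_i^{-1/2}\le(\sum\pi_i^2/q_i)^{1/2}\le J$. ∎

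By (3.2), the total excess of a network satisfies
$$\Delta:=M-\int U(h)\,d\tau\ \ge\ \int X\,d\tau\ \ge0 .$$

### 3.2. Upstream averages can be replaced by averages over depth

For a function $\xi$ on the nodes, let $(\mathcal A\xi)_v=\sum_u\mathcal P_v(u)\xi_u$. On a path, $\mathcal A$ is Hardy's averaging operator. Elliott's telescoping proof of Hardy's inequality [12, Theorem 326] extends to flows.

**Lemma 3.3.** *If $\xi\ge0$ and $p>1$, then $\sum f_v(\mathcal A\xi)_v^p\le\big(\tfrac p{p-1}\big)^p\sum f_v\xi_v^p$.*

*Proof.* Put $A_v=(\mathcal A\xi)_v$, $Z_v=t_vA_v$ and $\Phi_v=t_vA_v^p$. The Markov property gives
$$\sum_{e=(u,v)}q_e\,(Z_u,t_u)=f_v\,(Z_v-\xi_v,\ t_v-1).$$
Convexity gives $\Phi_u\ge pA_v^{p-1}Z_u-(p-1)A_v^pt_u$. Hence
$$\sum_{e=(u,v)}q_e\Phi_u\ge f_v\big[\Phi_v-pA_v^{p-1}\xi_v+(p-1)A_v^p\big].$$
Summed over $v$, the left side is at most $\sum f_u\Phi_u$. So $(p-1)\sum f_vA_v^p\le p\sum f_vA_v^{p-1}\xi_v$, and Hölder's inequality finishes the proof. ∎

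We also need a more accurate estimate. At depth $\tau$ the route lies on a random edge $e$. Let $\nu(\tau)=\pi_e/q_e$, and let $\xi(\tau)=\xi_e$ be the value of $\xi$ at the head of $e$. Then $\mathbb E\nu=1$, and by (2.3) the integral of $\nu$ over each edge of the route is $1$.

**Lemma 3.4.** *Let $0\le\xi\le K$, with $\xi=0$ at the source. Let $\xi_0:[1,F]\to[0,K]$ be deterministic and measurable, and put $\delta=|\nu-1|+|\xi-\xi_0|$. Then*
$$\sum_vf_v(\mathcal A\xi)_v\le\int\mathbb E[\nu\xi]\log\frac F\tau\,d\tau+C_K\Big(\log F+\mathbb E\int\Xi(\delta)\,d\tau\Big).$$

The point is that the error is quadratic in small fluctuations between routes.

*Proof.* Constants may depend on $K$. Define
$$t(\tau)=1+\int_1^\tau\nu,\qquad Z(\tau)=\int_1^\tau\nu\xi,\qquad m(\tau)=\frac{\mathbb EZ(\tau)}\tau,$$
$$\zeta=\frac{Z-mt}\tau,\qquad R(\tau)=\frac1\tau\int_1^\tau(\delta+\mathbb E\delta).$$
Then $\mathbb Et=\tau$, $\mathbb E\zeta=0$, $|t/\tau-1|\le R$ and $|\zeta|\le CR$. Let $\hat\zeta$ be $\zeta$ truncated to $[-1,1]$. With the convex function $\chi(x)=x^2/(1+x)$, we have $|\zeta-\hat\zeta|\le C\chi(R)$.

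Put $\Omega=\mathbb E\int(\chi(R)+\chi(\delta))\,d\tau$. Split $\delta+\mathbb E\delta$ according to whether it exceeds $1$. Apply Hardy's integral inequality, which says that $g\mapsto\tau^{-1}\int_0^\tau g$ is bounded on $L^p(0,\infty)$ for $p>1$ [12, Theorem 327]. Use $p=2$ for the small part and $p=3/2$ for the large part. Since $\chi(x)\le\min(x^2,x^{3/2})$, we obtain $\Omega\le C\,\mathbb E\int\Xi(\delta)\,d\tau$. So it suffices to bound the error by $C(\log F+\Omega)$.

*Linearizing at a node.* We have $t_v=\mathbb E_vt(\tau_v)$ and
$$(\mathcal A\xi)_v-m(\tau_v)=\frac{\tau_v}{t_v}\,\mathbb E_v\zeta(\tau_v).$$
Put $Y=m+\hat\zeta$ and $\chi_v=\mathbb E_v\chi(R(\tau_v))$. Then
$$|(\mathcal A\xi)_v-\mathbb E_vY(\tau_v)|\le C\min(1,\chi_v). \tag{3.5}$$
Indeed, the left side is always bounded. If $\chi_v\le1/6$, then $\mathbb E_vR\le1/2$ by Jensen's inequality, so $|\tau_v/t_v-1|\le2\mathbb E_vR$. The left side is then at most $C(\mathbb E_vR)^2+C\chi_v\le C\chi_v$.

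*Summing these errors.* We have $\sum f_v\min(1,\chi_v)\le1+\sum_{e=(v,u)}q_e\min(1,\chi_v)$. Let $|e|$ be the length of the depth interval of $e$.

Suppose $|e|\ge1/2$. Since $\tau R$ is nondecreasing, $R\ge\frac23R(\tau_v)$ on $[\tau_v,\tau_v+\frac12]$. Given a visit to $v$, the choice of $e$ is independent of the past. Hence $q_e\chi_v\le C\,\mathbb E[\mathbf 1_{e\in\omega}\int_e\chi(R)]$.

Suppose $|e|<1/2$. When $e\in\omega$, Jensen's inequality and $\int_e\nu=1$ give $\int_e\chi(\delta)\ge(1-|e|)^2\ge1/4$.

Together the two cases give $\sum f_v\min(1,\chi_v)\le1+C\Omega$.

*The main term.* We have $\sum f_v\mathbb E_vY(\tau_v)=\mathbb E\sum_{v\in\omega}Y(\tau_v)$. Since $\int_e\nu=1$ and $Y(1)=0$, the sum along $\omega$ differs from $\int Y\nu$ by at most the total variation of $Y$. As $|Y'|\le C(1+\nu+t/\tau)/\tau$, this variation has mean at most $C\log F$. Finally,
$$\mathbb E\int Y\nu=\int m+\mathbb E\int(\hat\zeta-\zeta)+\mathbb E\int\hat\zeta\,(\nu-1).$$
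The last two terms are at most $C\Omega$, because $\min(1,R)\,\delta\le C(\chi(R)+\chi(\delta))$. The first equals $\int\mathbb E[\nu\xi]\log(F/\tau)\,d\tau$ by Fubini's theorem. ∎

### 3.3. Mixing can be bounded by the widths of the cross-sections

Let $x_v=\log(1/f_v)$ and $\xi_v=\min(K,x_v)$, where the constant $K$ is chosen in the next proof. Define
$$j(\tau)=\sum_e\pi_e\Big(\log\frac1{q_e}-\xi_e\Big),\qquad \mathcal I=\int j\,d\tau,\qquad \mathcal K=\sum_vf_v\sum_u\mathcal P_v(u)\log\frac{\mathcal P_v(u)}{f_u/F_v}.$$
Then $0\le j\le h$. Also $\mathcal K\ge0$, since it is a sum of relative entropies. The quantity $\mathcal I$ measures the entropy lost where strands merge, and $\mathcal K$ measures the entropy lost when they stay apart for too long.

**Proposition 3.5.** *If $\gamma>\gamma_*$, every network satisfies*
$$H\le\log\Gamma(F+1)+\int(h-j)\log\frac F\tau\,d\tau-\mathcal K+\Big(\frac14\log F+C\Big)\Delta+C\mathcal I+C\log F .$$
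*If $\gamma<\gamma_*$, the same holds with $C\int h\,d\tau$ in place of $C\mathcal I$.*

*Proof.* Expanding the logarithm in $\mathcal K$ gives the identity
$$H=\sum f_v\log F_v+\sum f_v(\mathcal Ax)_v-\mathcal K .$$
Convexity of $\log\Gamma$ gives $f_v\log F_v\le\log\Gamma(F_v+1)-\log\Gamma(F_v+1-f_v)$. The first sum is therefore at most $\log\Gamma(F+1)$.

Write $x=\xi+(x-K)_+$ and take $p=1+1/\log F$. Since $F\ge2$, we have $p\le3$. By (2.3) and (3.3), for large $K$,
$$\sum f_v(x_v-K)_+^p\le\sum_{\log(1/q_e)>K}q_e\log^3\frac1{q_e}\le\varepsilon_K\Delta,$$
where $\varepsilon_K\to0$ as $K\to\infty$. By Hölder's inequality and Lemma 3.3, the contribution of $(x-K)_+$ is at most $3(1+\log F)(1+\varepsilon_K\Delta)$. Fix $K$ with $3\varepsilon_K\le1/4$.

Now apply Lemma 3.4 to $\xi$, with $\xi_0=\log k$. We have $\mathbb E[\nu\xi]=h-j$. The deviation $\delta$ exceeds the argument of $\Xi$ in (3.4) by at most
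$$g=\min(K,\log(1/q_e))-\xi_e\in[0,K].$$
Moreover,
$$\mathbb Eg^2\le K^2\,\mathbb P(\nu<\tfrac12)+2K\,\mathbb E[\nu g]\le C\,\mathbb E\,\Xi(|\nu-1|)+Cj .$$
So $\mathbb E\,\Xi(\delta)\le C(X+j)$ when $\gamma>\gamma_*$, and $\mathbb E\,\Xi(\delta)\le C(X+h)$ when $\gamma<\gamma_*$. ∎

We record a cruder form of this bound. Put $N=M+1$ and
$$W=N-F=\Delta+\int(U(h)-1)\,d\tau\ge0 .$$
We have $\log\Gamma(N+1)-\log\Gamma(F+1)\ge\int_F^N\log z\,dz\ge W(\log N-1)$, and $j\le h\le C(U(h)-1)$. Once $N$ exceeds a constant, it follows that
$$-\Theta\le\Lambda(M)-W-\tfrac12\Delta\log N+\int\Big[h\log\frac N\tau-(\log N-C)(U(h)-1)\Big]d\tau+C\log N. \tag{3.6}$$
This applies to every optimal network under (2.2). Indeed, if $N$ were bounded then Proposition 3.5 would bound $H$, whereas $\Lambda(L)\to\infty$.

## 4. Optimization of $\Theta$ over staircase networks

In this section and the next, $\gamma>\gamma_*$, and we write
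$$T=L^{s_2},\qquad\mathcal E=\sqrt{T\log L}.$$
Fix a number $F=L+O(\sqrt{LT})$. For $\lambda>0$, define
$$T_w=Fe^{-\lambda\theta_w},\qquad w(\tau)=\max\big(\{1\}\cup\{w\ge2:\tau<T_w\}\big),\qquad M^*=\int w(\tau)^\alpha\,d\tau .$$
For $|\lambda-\log L|\le1$ we have $M^*=F+O(T)$, so $\Pi'(M^*)=\log L+o(1)$. By the intermediate value theorem we may choose $\lambda=\log L+o(1)$ with $\lambda=\Pi'(M^*)$. Then $T_w=(1+o(1))L^{s_w}$ for $2\le w\le\bar w$, and $w(\tau)<\bar w$ throughout. Put
$$\mathcal V(F)=\log\Gamma(F+1)+\int\log w(\tau)\,\log\frac F\tau\,d\tau-\Pi(M^*).$$

**Proposition 4.1.** *We have $\mathcal V(F)=\Lambda(M^*)+(\log2+o(1))T$. Moreover, the grid contains a network with $-\Theta\ge\mathcal V(F)-C\mathcal E$.*

*Proof.* The first claim follows from
$$\log\Gamma(M^*+2)-\log\Gamma(F+1)=(\lambda+o(1))\int(w(\tau)^\alpha-1)\,d\tau$$
on integrating the identity
$$\log w(\tau)\log\frac F\tau-\lambda(w(\tau)^\alpha-1)=\sum_{k\ge2}\log\frac k{k-1}\,\log_+\frac{T_k}\tau .$$

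*The network.* A *block* of width $w$ and length $\ell\ge2$ is a rectangle with $w$ rows and $\ell$ columns. It contains all its horizontal edges, and the vertical edges of its two end columns. The flow enters at one corner, leaves at the opposite corner, and is divided equally among the rows.

We join blocks in series. All routes to a given node then contain the same number of nodes, which we call its *level*. The block starting at level $i<T_2$ has width $w(i)$ and length $\lceil\sqrt{i\log L}\,\rceil$. It is cut short if it reaches one of the levels $T_w$ or the side of the grid, and is omitted if fewer than two columns remain.

Lay the blocks in horizontal bands of bounded height, running alternately right and left, and join them by paths of bounded length. There are $O(1+T/n)$ bands. Since $n\ge\sqrt L$ and $s_2<1$, this number is both $o(n)$ and $O(\sqrt{T/\log L})$. The number of blocks is therefore $O(\sqrt{T/\log L})=O(\mathcal E/\log L)$.

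From the last block, go up to the first free row, across to the right side, and up to the sink. This takes at most $2n$ edges. Inserting hairpins in pairs of free rows increases the length in steps of two, up to $(1-o(1))n^2$. By (2.2), we can make the total number of levels equal to some $F'=F+O(1)$.

Call level $i$ *regular* if it has $w(i)$ nodes and $w(i)$ outgoing edges, all with equal flow. All but $O(\mathcal E/\log L)$ levels are regular.

*Its cost.* Give each edge leaving level $i$ the pressure drop $w(i)^\alpha$ and the conductance $q_e\,w(i)^{-\alpha}$. The prescribed flow then obeys Kirchhoff's laws. A regular level contributes exactly $w(i)^\alpha$ to the right side of (2.1), and any other level contributes $O(1)$. Hence $M\le M^*+C\mathcal E/\log L$, and $\Pi(M)\le\Pi(M^*)+C\mathcal E$.

*Its entropy.* Let $\omega_i$ be the node of the route at level $i$, and let $\mathsf H$ denote Shannon entropy. A node at level $k$ has $t_v=k$, so
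$$H=\log F'!+\sum_{k\le F'}\frac1k\sum_{i\le k}\mathsf H(\omega_i\mid\omega_k).$$
If $k-i>\sqrt{i\log L}+C$, a node common to all routes lies between the two levels, so $\omega_i$ and $\omega_k$ are independent. A regular level $i<T_2$ therefore contributes at least
$$\log w(i)\,\Big(\log\frac Fi-C\sqrt{\frac{\log L}i}\Big).$$
The square-root terms sum to $O(\mathcal E)$. Omitting the irregular levels costs $O(\mathcal E)$. Replacing $F'$ by $F$, and the sum by an integral, costs $O(\log L)$. ∎

## 5. All large optimal networks have staircase fans when $\gamma>\gamma_*$

**Theorem 5.1.** *Let $\gamma_*<\gamma<1$ and assume (2.2). Every optimal network has $F=(1+o(1))L$ and, for large $L$, the following properties.*

*(a) It improves on the best path by*
$$\Theta_{\rm path}-\Theta_{\min}=(\log2+o(1))\,L^{s_2}.$$

*(b) For each fixed $\varepsilon\in(0,1)$, the following hold outside a set of depths of measure at most $C_\varepsilon\sqrt{L^{s_2}\log L}$.*

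- *If $w\ge2$ and $(1+\varepsilon)L^{s_{w+1}}\le\tau\le(1-\varepsilon)L^{s_w}$, the cross-section at $\tau$ contains $w$ edges whose flows are each within $\varepsilon$ of $1/w$.*
- *If $\tau\ge(1+\varepsilon)L^{s_2}$, it contains an edge with flow at least $1-\varepsilon$.*

*(c) For each sufficiently small fixed $\eta>0$, the number of loops of strength at least $\eta$ lies between $c\sqrt{L^{s_2}/\log L}$ and $C_\eta\sqrt{L^{s_2}/\log L}$.*

*Proof.* **Step 1: the length of the network.** The integrand in (3.6) decreases in $h$ for $h\ge\log\bar w$, because $\theta_{\bar w}>2$. Since $U(h)-1\ge\theta_2h$, it is at most $\log\bar w\cdot\log_+(CN^{s_2}/\tau)$. Thus $-\Theta\le\Lambda(M)-W+CN^{s_2}$.

Comparison with the best path, using Lemma 2.1, gives
$$W+c\,(M-L)^2\,\frac{\log L}{L}\le CN^{s_2}.$$
Hence $F=M+1-W=L+O(\sqrt{LT})$. We use the staircase of Section 4 with this value of $F$.

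**Step 2: comparison with the staircase.** Put
$$\mathcal B(\tau)=\lambda\big[U(h)-w(\tau)^\alpha\big]-\big[h-\log w(\tau)\big]\log\frac F\tau .$$
The concave function $x\mapsto x\log(F/\tau)-\lambda U(x)$ has slopes $\log(T_k/\tau)$, $2\le k\le\bar w$, and is largest at $x=\log w(\tau)$. Therefore
$$\mathcal B(\tau)\ge|h-\log w(\tau)|\,\min_{2\le k\le\bar w}|\log(T_k/\tau)|. \tag{5.1}$$
By convexity, $\Pi(M)\ge\Pi(M^*)+\lambda(M-M^*)$. Inserting $M=\Delta+\int U(h)$ and using Proposition 3.5, we get
$$-\Theta\le\mathcal V(F)-\int\Big(\mathcal B+j\log\frac F\tau\Big)d\tau-\mathcal K-\tfrac12\Delta\log L+C\mathcal I+C\log L .$$

For $\tau\le\sqrt{LT}$ we have $\log(F/\tau)\ge c\log L$. For larger $\tau$, (5.1) gives $\mathcal B\ge ch\log L\ge cj\log L$. So $\int(\frac12\mathcal B+j\log(F/\tau))\ge c\,\mathcal I\log L$, which absorbs the term $C\mathcal I$. By optimality and Proposition 4.1, we conclude that
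$$\int\mathcal B\,d\tau+\mathcal K+(\Delta+\mathcal I)\log L\ \le\ C\big(\mathcal V(F)+\Theta+C\log L\big)\ \le\ C\mathcal E. \tag{5.2}$$

**Step 3: cost and shape.** The left side of (5.2) is nonnegative. Proposition 4.1 and Lemma 2.1 thus give $-\Theta_{\min}\le\Lambda(L)+(\log2+o(1))T$. For the reverse inequality, apply Proposition 4.1 with $F=L$. In that case $M^*=L+O(T)$, so $\Lambda(M^*)\ge\Lambda(L)-o(T)$. This proves (a).

By (5.2), both $X$ and $\mathcal B$ lie below any prescribed positive constant outside a set of measure $O(\mathcal E)$. At the depths listed in (b), $w(\tau)$ is the stated number of edges, and the minimum in (5.1) is at least $\varepsilon/4$. Outside the exceptional set, $h$ is then close to $\log w(\tau)$ by (5.1), and close to $\log k$ by (3.3). Hence $k=w(\tau)$, and Lemma 3.1 gives (b).

**Step 4: the upper bound on loops.** Let $\mu$ be the total flow on side edges. A side edge into $v$ has $q_e\le f_v/2$, so by (2.3) it contributes at least $q_e\log2$ to $\mathcal I$. Thus $\mu\le C\mathcal E/\log L$, which gives the upper bound in (c).

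**Step 5: the lower bound on loops.** We show that small $\mu$ forces large $\mathcal K$. Let $\mathcal N_0$ be the set of nodes with $T/4\le\tau_v\le T/2$ and $f_v\ge q_0$. The *mass* of a set of nodes is the sum of its $f_v$. We need three facts.

1. *The mass of $\mathcal N_0$ is $(\frac14+o(1))T$.* Indeed, by (2.3) and (3.3), the nodes with $f_v<q_0$ have mass at most $C\Delta=o(T)$.
2. *Uniformly on $\mathcal N_0$, $t_v=(1+o(1))F_v$.* We have $|t_v-\tau_v|\le q_0^{-1}\mathbb E\int_1^{T/2}|\nu-1|$. This is $o(T)$ by (3.4) and Jensen's inequality.
3. *The nodes with $\tau_v\le T/2$ and $f_v>0.6$ have mass $o(T)$.* Their incoming edges with $q_e\le0.55$ have total flow at most $C\mathcal I$. By (b), edges with $q_e>0.55$ span a subset of $[1,T/2]$ of measure $o(T)$, so (2.3) bounds the rest.

Let $\ell=\lfloor T/(100(\mu+1))\rfloor$, which tends to infinity by Step 4. Call a visit of the route to a node *good* if it is immediately preceded by $\ell$ main edges, and at least half of the last $\ell$ nodes have $f_u\le0.6$.

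The expected number of visits failing the first condition is at most $\ell(\mu+1)\le T/100$. By fact 3, the expected number of further visits to $\mathcal N_0$ failing the second is $o(T)$. By Markov's inequality, there is a subset of $\mathcal N_0$ of mass at least $T/8$ on which a visit is good with conditional probability at least $0.9$.

Let $v$ belong to this subset. There is only one way to follow main edges backward from $v$. So at least $\ell/2$ nodes $u$ have $r_{uv}\ge0.9$ and $f_u\le0.6$. By fact 2, each of them satisfies
$$\mathcal P_v(u)\ge1.4\,f_u/F_v,\qquad \mathcal P_v(u)\ge1/T .$$
Write the relative entropy at $v$ as a sum of the nonnegative terms $P\log(P/Q)-P+Q$, where $P=\mathcal P_v(u)$ and $Q=f_u/F_v$. Each of these $\ell/2$ nodes contributes at least $c/T$. Hence $\mathcal K\ge c\ell$.

Now (5.2) gives $\ell\le C\mathcal E$, and so $\mu\ge cT/\mathcal E=c\,\mathcal E/\log L$. By (3.3), edges with flow below $\eta\le q_0$ contribute at most $C\eta^\beta\Delta\le C\eta^\beta\mathcal E/\log L$ to $\mu$. For small $\eta$, the other side edges therefore carry at least $\mu/2$ in total. Each carries at most $1$, which proves (c). ∎

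## 6. The fan is a single leaky strand when $\gamma<\gamma_*$

Let $\sigma(\tau)=1-\max_eq_e$ be the flow that bypasses the strongest edge of the cross-section at depth $\tau$.

**Theorem 6.1.** *Let $0<\gamma<\gamma_*$, assume (2.2), and put $\mathcal G=L^b/\log L$. For large $L$,*
$$c\,\mathcal G\le\Theta_{\rm path}-\Theta_{\min}\le C\mathcal G,$$
*and every optimal network satisfies*
$$c\,\mathcal G\le\int\sigma\,d\tau\le C\mathcal G,\qquad\int\sigma^2\,d\tau\le\frac{C\mathcal G}{\log L}.$$
*For each $\varepsilon>0$ there is a constant $A$ such that, for large $L$, depths outside $[L^b/A,\,AL^b]$ contribute at most $\varepsilon\mathcal G$ to $\int\sigma\,d\tau$.*

Thus, at depths of order $L^b$, the mean fraction of the flow that leaks around the main strand is of order $1/\log L$.

*Proof.* **A network that beats every path.** Take a path with $m=L+O(1)$ edges that begins with a hairpin along the first two rows, from $(1,1)$ to $(1,2)$. Give the hairpin $\ell=e^{-3}L^b+O(1)$ interior nodes; it fits because $b<1/2$. Divert a flow $\epsilon=1/\log L$ through the edge joining its two ends. Choose conductances so that every edge of the original path has unit pressure drop. Since $(1-\epsilon)^\gamma\le1-\gamma\epsilon$, (2.1) gives $M\le m-b\epsilon\ell+1$.

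The nodes inside the hairpin keep their entropies but have weight $1-\epsilon$. This loses at most $\epsilon\ell\log(\ell+1)$. If the $k$th node of the path lies beyond them, it has $t_v=k-\epsilon\ell$ and entropy
$$\log t_v-\frac{\ell(1-\epsilon)\log(1-\epsilon)}{t_v}\ge\log k-\frac{2\epsilon^2\ell}k .$$
The improvement over the path is therefore at least
$$\epsilon\ell\,\big[b\log L-\log(\ell+1)-2-o(1)\big]-C\log L\ \ge\ c\,\mathcal G .$$

**The matching bound.** Here $k=1$ in Lemma 3.1, so (3.3) gives
$$h^2\le CX,\qquad\sigma\le h\le C(\sigma+X).$$
Inequality (3.6) becomes
$$-\Theta\le\Lambda(M)+\int h\log\frac{CN^b}\tau\,d\tau-\tfrac12\Delta\log N+C\log N .$$
By Cauchy–Schwarz, the positive part of the integrand contributes at most $C\sqrt{\Delta N^b}$. Hence $-\Theta\le\Lambda(M)+CN^b/\log N$. Lemma 2.1 now gives $M=(1+o(1))L$ and $\Theta_{\rm path}-\Theta_{\min}\le C\mathcal G$.

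**Location of the leak.** Comparison with the hairpin network gives, for a constant $C_1\ge3$,
$$\int h\log\frac{C_1L^b}\tau\,d\tau\ge c\,\mathcal G+\tfrac13\Delta\log L. \tag{6.1}$$
The same Cauchy–Schwarz bound yields $\Delta\le C\mathcal G/\log L$, which bounds $\int\sigma^2$. It also shows that the positive part of the integrand contributes $O(\mathcal G)$. By (6.1), so does the negative part. Thus, for large $A$,
$$\int_{AL^b}^Fh\le\frac{C\mathcal G}{\log(A/C_1)}.$$
Cauchy–Schwarz also gives
$$\int_1^{AL^b}h\le C\sqrt A\,\mathcal G,\qquad\int_1^{L^b/A}h\log\frac{C_1L^b}\tau\le\frac{C\mathcal G\log A}{\sqrt A}.$$
These estimates prove the upper bound on $\int\sigma$ and the statement about its location.

For a large fixed $A$, they also show that depths above $L^b/A$ contribute at least $c\,\mathcal G/2$ to (6.1). The logarithm is bounded above there, so $\int h\ge c\,\mathcal G$. Since $\int X=o(\mathcal G)$, we obtain $\int\sigma\ge c\,\mathcal G$. ∎

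## 7. Discussion

Under (2.2), the length of the fan scales as $L^{s(\gamma)}$, where
$$s(\gamma)=\max\Big\{\frac{\gamma}{1+\gamma},\ 1-\frac{2^{(1-\gamma)/(1+\gamma)}-1}{\log2}\Big\}.$$
The fan grows without bound, but occupies a vanishing fraction of the network. At $\gamma_*$ its architecture changes from one leaky strand to parallel strands that repeatedly merge and separate.

In this regime no path is optimal. This is consistent with the theorem of [11], which fixes the grid and sends $\gamma$ to zero. It does mean that the paths computed there at $\gamma=0.45$ reflect the small size of the grid.

For simple tubes, $\gamma=1/4$ corresponds to a surface cost and $\gamma=1/2$ to a volume cost. Both exceed $\gamma_*$, and they give $s_2\approx0.256$ and $s_2\approx0.625$. At $\gamma=1/2$ we have $s_3\approx0.550$ and $s_4\approx0.495$, and Theorem 5.1 resolves every width from nine strands down to one.

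Our constructions use only horizontal and vertical edges, so both theorems also hold on the square grid. By the flow-reversal theorem of [11], networks that optimize the sender entropy have the same fan at the sink.

We have not treated $\gamma=\gamma_*$, or penalties for which the best path is close to a geodesic or a tour. The steps with $0<s_w\le s_2/2$ lie within our error term, although we expect the staircase to continue through them. We have also not shown that the network beyond the fan is exactly a path: the estimates bound its defects but do not remove them.

## Appendix A. Proof of Lemma 3.1

The function $U$ is the maximum of finitely many affine functions
$$g(x)=w^\alpha+\theta(x-\log w).$$
If $\gamma>\gamma_*$, these have $1\le w<\bar w$ and $\theta=\theta_{w+1}$. If $\gamma<\gamma_*$, there is one, with $w=1$ and $\theta=1-b$. Fix the function with $g(h)=U(h)$, and put
$$\psi(p)=p^a\,g\big(\log(1/p)\big)_+^{a+1},\qquad\psi(0)=0,\qquad I=\Big(\frac1{w+1},\frac1w\Big).$$
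We will show that $\sum\psi(q_i)\le1$. The reduction to vectors $(p,\dots,p,1-wp)$ is familiar from the information diagrams of Harremoës and Topsøe [13].

With $x=\log(1/p)$, we have $\psi(p)/p=(g(x)_+e^{-\alpha x})^{a+1}$. By strict convexity of $e^{\alpha x}$, it follows that $\psi(p)\le p$ outside $I$. For $p>0$ outside $I$, equality holds exactly at the two endpoints of $I$ if $\gamma>\gamma_*$, and only at $p=1$ if $\gamma<\gamma_*$.

Put $u=-\log(wp)$. Where $\psi>0$,
$$\psi'(p)=\text{const}\cdot e^{-(a-1)u}(u+c_1)^a(u+c_2),\qquad c_1=\frac{w^\alpha}\theta,\quad c_2=c_1-\frac1{1-b},$$
with a positive constant. If $\gamma>\gamma_*$ then $c_2>0$, because $\theta_{w+1}/w^\alpha\le\theta_2<1-b$. If $\gamma<\gamma_*$ then $c_2=0$. So $\psi$ increases on $[0,1/w]$. Also, $\log\psi'$ is strictly concave in $\log p$ on the interval where $\psi'>0$.

**Step 1: $\Psi(p)=w\psi(p)+\psi(1-wp)$ is less than $1$ on $I$.** Let $z=wp>1/2$ and $u'=-\log(w(1-z))$, so that $u'>u>0$. The derivative $\Psi'$ has the sign of
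$$\frac{\log\psi'(p)-\log\psi'(1-wp)}{u'-u}=a-1-aG_{c_1}-G_{c_2},\qquad G_d=\int_0^1\frac{dy}{d+u+y(u'-u)}. \tag{A.1}$$
We claim that $G_d$ strictly decreases in $z$ for every $d\ge0$. Differentiating,
$$\frac{\partial G_d}{\partial z}=-\frac1{z(1-z)}\int_0^1\frac{y-(1-z)}{(d+u+y(u'-u))^2}\,dy .$$
This is negative exactly when the probability density on $[0,1]$ proportional to $(1+y(\varrho-1))^{-2}$ has mean greater than $1-z$, where $\varrho=(d+u')/(d+u)$. That mean decreases with $\varrho$, since the likelihood ratios are monotone. For given $z$, the ratio $\varrho$ is largest when $d=0$ and $w=1$. It suffices to treat that case.

There $G_0=\log(u'/u)/r$, where $r=u'-u=\log(z/(1-z))$. The numerator vanishes at $r=0$, and its derivative in $r$ is
$$\frac z{u'}+\frac{1-z}u=\int_0^1\big[(1-z)^y+z^y\big]\,dy .$$
This strictly decreases for $z>1/2$. The numerator is therefore strictly concave in $r$, so $G_0$ has negative derivative. The claim follows.

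Thus (A.1) strictly increases on $I$, and $\Psi$ is smaller on $I$ than the larger of its two endpoint values. That value is $1$.

If $\gamma>\gamma_*$, both endpoint values equal $1$, so (A.1) has a negative limit at the left endpoint. This limit is $d\log\psi'/d\log p$. By the concavity noted above, $\psi''<0$ on the closure of $I$.

**Step 2: the maximizers of $\sum\psi(q_i)$.** Maximize this sum over nonincreasing, nonnegative sequences with $\sum q_i\le1$. This set is compact under pointwise convergence. The sum is continuous on it, because $q_i\le1/i$ and $\psi(p)=o(p)$. The maximum is at least $1$.

Suppose a maximizer has a coordinate $p\in I$. The first-order conditions give $\psi'(q_i)=\psi'(p)>0$ for all nonzero coordinates. These therefore take at most two values. If there are two, the smaller lies where $\psi''>0$, so by the second-order condition it occurs only once.

The value $p$ is the largest. For $\gamma>\gamma_*$ this is because $\psi''(p)<0$, and for $\gamma<\gamma_*$ it is because $p>1/2$. It occurs at most $w$ times, so the sum is at most $\Psi(p)<1$. This is a contradiction.

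Hence the maximum is $1$, and a maximizer has $\psi(q_i)=q_i$ for all $i$ and $\sum q_i=1$. Since $w$ and $w+1$ are coprime, it is uniform on $k$ points. Here $k\in\{w,w+1\}$ if $\gamma>\gamma_*$, and $k=1$ if $\gamma<\gamma_*$.

For probability vectors near such a maximizer, Taylor expansion gives
$$1-\sum\psi(q_i)\ge c\sum_{i\le k}\Big(q_i-\frac1k\Big)^2+c\sum_{i>k}\big(q_i^\rho+\psi(q_i)\big). \tag{A.2}$$
If $\gamma>\gamma_*$, this uses $\psi'(1/k)>0>\psi''(1/k)$ and $\psi(p)=o(p)$. If $\gamma<\gamma_*$, it uses $\psi'(1)=0>\psi''(1)$, the bound $\sum_{i>1}q_i^2\le(1-q_1)^2$, and $\psi(p)=o(p^2)$, which holds because $a>2$.

**Step 3: the conductances.** Put $A_i=\pi_i^{1+\gamma}/(q_iJ^{1+\gamma})$ and $B_i=\psi(q_i)$. Then $\sum A_i=1$, and
$$U(h)=\sum\pi_i\,g(\log(1/q_i))\le J\sum A_i^{1-b}B_i^b .$$
The weighted arithmetic–geometric mean inequality gives $A^{1-b}B^b\le(1-2b)A+2b\sqrt{AB}$. Therefore
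$$\frac XJ\ge b\Big(1-\sum B_i\Big)+b\sum\big(\sqrt{A_i}-\sqrt{B_i}\big)^2\ge0. \tag{A.3}$$
By (3.1), $U(h)\le C(1+\log J)$, so $J\le C(1+X)$. This settles the case $X\ge X_0$.

If $X$ is small, then (A.3) and compactness place $q$ near a maximizer. By (A.2) and (A.3),
$$q_i,\ A_i=\frac1k+O(\sqrt X)\quad(i\le k),\qquad\sum_{i>k}(A_i+q_i^\rho)=O(X).$$
Since $J$ is bounded, this gives the required estimate for $i>k$. It also gives $\sum_{i>k}\pi_i=O(X)$, because $\pi_i\le\pi_i^{1+\gamma}/q_i+q_i^\rho$. Finally, the numbers $\pi_i=J(q_iA_i)^{1-b}$, $i\le k$, agree up to $O(\sqrt X)$. Each is therefore $1/k+O(\sqrt X)$. ∎

## References

1. C. D. Murray, *The physiological principle of minimum work: I*, Proc. Natl. Acad. Sci. USA 12 (1926), 207–214.
2. M. Durand, *Structure of optimal transport networks subject to a global constraint*, Phys. Rev. Lett. 98 (2007), 088701.
3. S. Bohn and M. O. Magnasco, *Structure, scaling, and phase transition in the optimal transport network*, Phys. Rev. Lett. 98 (2007), 088702.
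4. A. Alkhaled, J. Haskovec and K. Nik, *Optimal transportation networks with non-Newtonian flows*, arXiv:2612.24244 (2026).
5. E. Katifori, G. J. Szöllősi and M. O. Magnasco, *Damage and fluctuations induce loops in optimal transport networks*, Phys. Rev. Lett. 104 (2010), 048704.
6. F. Corson, *Fluctuations and redundancy in optimal transport networks*, Phys. Rev. Lett. 104 (2010), 048703.
7. F. Kaiser, H. Ronellenfitsch and D. Witthaut, *Discontinuous transition to loop formation in optimal supply networks*, Nat. Commun. 11 (2020), 5796.
8. H. Tovar, G. Vázquez-Victorio, E. Hernández-Lemus, A. Cervera and D. Pérez-Calixto, *Cost convexity controls the architecture of resistance-optimal networks*, arXiv:2610.03627 (2026).
9. M. Roper, A. Simonin, P. C. Hickey, A. Leeder and N. L. Glass, *Nuclear dynamics in a fungal chimera*, Proc. Natl. Acad. Sci. USA 110 (2013), 12875–12880.
10. K. Alim, N. Andrew, A. Pringle and M. P. Brenner, *Mechanism of signal propagation in Physarum polycephalum*, Proc. Natl. Acad. Sci. USA 114 (2017), 5136–5141.
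11. C. Mentus and M. Roper, *Optimal mixing in transport networks: numerical optimization and analysis*, arXiv:2007.13637 (2020).
12. G. H. Hardy, J. E. Littlewood and G. Pólya, *Inequalities*, 2nd ed., Cambridge University Press, 1952.
13. P. Harremoës and F. Topsøe, *Inequalities between entropy and index of coincidence derived from information diagrams*, IEEE Trans. Inform. Theory 47 (2001), 2944–2960.
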